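# Each Layer Costs a Factor 2/3: The Exact Limit of Data-Independent Convergence Guarantees for Nets with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalani and Mukherjee proved that the Frobenius norm regularized $\ell_2$-loss of a depth 2 net with a frozen outer layer is a Villani function, using estimates that see the data only through bounds on its norm. We determine how much of this survives when all $D$ layers of a net are trained. The answer is the exponent $\alpha_D=(2/3)^{D-2}$. For tanh, sigmoid and SoftPlus gates and any amount of weight decay, the loss satisfies $|\nabla L|^2\ge cL^{\alpha_D}-C$, and its Gibbs measure satisfies the Latała–Oleszkiewicz inequality of order $\alpha_D$, with data-independent constants. Our main result is a family of examples showing that neither exponent can be raised. In particular, from depth 3 onwards no weight decay coefficient yields a data-independent log-Sobolev inequality. At these depths continuous time SGD needs worst-case time $\Theta(\Delta^{1-\alpha_D})$ to remove an initial $L^2$ distance $e^\Delta$ from equilibrium, against $O(\log\Delta)$ at depth 2. For a frozen outer layer and small weight decay $\lambda$, the same examples have local minima of norm $\Theta(\lambda^{-1/(2\alpha_D)})$, which is the largest possible order.

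## 1. Introduction

Most convergence proofs for neural training need a very wide net or structured data. Gopalani and Mukherjee [8] found a route that needs neither. For depth 2 nets with a frozen outer layer and weight decay above a width-independent threshold, they showed that the regularized loss $L$ obeys
$$|\nabla L|^2\ \ge\ cL-C, \tag{1}$$
where $c$ and $C$ depend on the data only through bounds on the inputs and labels. Together with a bound on the Laplacian, this makes $L$ a Villani function. Its Gibbs measure then satisfies a Poincaré inequality, and by [14] the diffusion that models SGD converges exponentially fast.

We ask how far such data-independent estimates can be pushed, both to more trained layers and to stronger inequalities. The Poincaré and log-Sobolev inequalities are the endpoints $\alpha=0$ and $\alpha=1$ of a scale due to Latała and Oleszkiewicz [11]. We locate nets of every depth on this scale.

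**Theorem 1.1 (Informal Statement of Theorems 3.2 and 3.3).** *Consider fully trained tanh, sigmoid or SoftPlus nets of depth $D\ge2$, whose input dimension and widths all equal some $p\ge3$. Fix any weight decay and any temperature. The Gibbs measures of the regularized $\ell_2$-loss satisfy the inequality of order $\alpha\in[0,1]$, with one constant for all data obeying given norm bounds, if and only if $\alpha\le(2/3)^{D-2}$.*

The exponent is already visible in the loss landscape.

**Lemma 1.2 (Informal).** *For these nets, (1) holds uniformly over the data when $L$ on its right side is replaced by $L^{(2/3)^{D-2}}$. It fails for every larger power.*

Here is the mechanism. For a homogeneous activation, shrinking any one layer just rescales the output, so weight decay acts equally on all layers. For a non-homogeneous activation, shrinking a layer changes the shape of its features, and the layers above amplify the change. If they amplify it into a restoring force $G$, they can hold this layer at norm $\sqrt G$ against weight decay. The layer below then feels the force $G\cdot\sqrt G=G^{3/2}$, and so on down to the input. The work lies in finding one data set on which this happens in all layers and all directions at once. For tanh and sigmoid, two neurons per layer suffice.

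**Organization.** Section 2 reviews earlier work. Section 3 states the results, and Section 4 lists the known facts we use. Section 5 constructs the examples, and Section 6 proves the matching upper bounds and the remaining statements. Section 7 lists open questions. The two appendices prove the lemma behind the construction.

## 2. Related Work

**Review of the Villani Function Approach.** The method of [8] was carried over to the logistic loss in [7], and to Langevin Monte Carlo in [10]. Attention layers and LoRA were treated in [15], using regularizers that grow faster than quadratically. These works all verify that $|\nabla L|^2/s-\operatorname{tr}\nabla^2L\to\infty$.

With plain weight decay, this condition fails at depth $D\ge3$ for a simple reason. Take tanh gates, one input $x=e_1$ with label $0$, a zero first layer, and a single weight $t$ in position $(1,1)$ of every other layer. Then $|\nabla L|^2=O(t^2)$, while the Laplacian is at least $t^{2(D-1)}$. This rules out only a sufficient condition. Our lower bounds concern the functional inequalities and the convergence time themselves, so they apply to every method of proof.

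**Review of Isoperimetry for Neural Gibbs Measures.** Raginsky, Rakhlin and Telgarsky [12] derive a data-independent log-Sobolev inequality from smoothness and dissipativity, both assumed uniformly in the data.

The closest results on deep nets are those of Tiwary, Jhajharia and Banerjee [16], for the cross-entropy loss and bounded gates. They prove a Poincaré inequality at any depth once the width is large in terms of the data. For widths large in terms of the sample size, they also prove a log-Sobolev inequality that is uniform over bounded inputs. It is global at depth 2, but at greater depth it holds only after conditioning on bounded hidden layers. Our examples show that an obstruction can appear at exactly this depth. They use the squared loss and more samples than neurons per layer, so they do not settle the regime of [16]. For wide nets, [17] bounds the loss along the dynamics without using isoperimetry.

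To our knowledge, the failure of uniform log-Sobolev bounds, the uniform inequalities of intermediate order, and the exponent $\alpha_D$ are all new.

**Review of Landscapes with Weight Decay.** Spurious local minima can be created by the nonlinearity [18] or by weight decay itself [19]. For homogeneous nets, Euler's identity balances the layers [5] and confines all critical points to a ball of radius $O(\lambda^{-1/2})$ at every depth. Theorem 3.5 gives the sharp replacement for this radius with smooth gates.

**Sources of the Techniques.** Deriving functional inequalities from a drift bound and a local inequality is the Lyapunov method of [1, 3]. Working one layer at a time also appears in [16]. The passage from a Latała–Oleszkiewicz inequality to a convergence time follows [4]. Reading off the weights of a net from the singularities of an analytic continuation goes back to Fefferman [6]; see [9] for injectivity of the derivative of the realization map of tanh nets. We need such injectivity using only inputs on which the net vanishes, and uniformly as the weights diverge at different rates.

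## 3. Setup and Main Results

We write $|\cdot|$ for Euclidean and Frobenius norms.

**Definition 1 (Continuous Time SGD on Depth-$D$ Nets).** Let $D\ge2$ and $H=D-1$. The trainable weights are $\theta=(W_1,\dots,W_H,a)\in\mathbb R^N$, and we also write $W_D=a^\top$. The net is
$$h^0=x,\qquad z^l=W_lh^{l-1},\qquad h^l=\sigma(z^l),\qquad f(x;\theta)=a\cdot h^H .$$
For data $(x_i,y_i)_{i\le n}$ with $|x_i|\le B_x$ and $|y_i|\le B_y$, and for $\lambda,s>0$, put
$$L(\theta)=\frac1{2n}\sum_{i=1}^n\big(f(x_i;\theta)-y_i\big)^2+\frac\lambda2|\theta|^2,\qquad \mu_s=\frac1{Z_s}e^{-2L/s}.$$
As in [8, 14], continuous time SGD is the diffusion $d\theta_t=-\nabla L(\theta_t)\,dt+\sqrt s\,dB_t$. Its density $\rho_t$ is compared with $\mu_s$ in the norm $\|g\|_{\mu_s^{-1}}=(\int g^2/\mu_s)^{1/2}$.

**Definition 2 (Admissible Activations).** A function $\sigma\in C^\infty(\mathbb R)$ is *admissible* if $\sigma'(z)$ and $z\sigma'(z)-\sigma(z)$ are bounded. Examples are tanh, the sigmoid $1/(1+e^{-z})$, SoftPlus $\log(1+e^z)$, GELU and SiLU.

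**Definition 3 (Latała–Oleszkiewicz Inequality of Order $\alpha$).** Let $\|\cdot\|_q$ be the norm of $L^q(\mu_s)$ and let $\mathcal E(\varphi)=\int|\nabla\varphi|^2d\mu_s$. A *test function* is a smooth function that is constant outside a compact set. For $\alpha\in[0,1]$, let $C_\alpha(\mu_s)$ be the least constant such that
$$\|\varphi\|_2^2-\|\varphi\|_q^2\le C_\alpha(\mu_s)\,(2-q)^\alpha\,\mathcal E(\varphi)$$
for all test functions $\varphi$ and all $q\in[1,2)$.

Throughout, $\alpha_D=(2/3)^{D-2}$. Unless stated otherwise, the positive constants $c,C$ may depend on $\sigma$, the depth, the layer sizes, $\lambda$, $s$, $B_x$ and $B_y$. **They never depend on $n$ or otherwise on the data.**

**Lemma 3.1.** *For every admissible $\sigma$, all layer sizes and every $\lambda>0$,*
$$(1+L)^{\alpha_D}\le C\,(1+|\nabla L|^2)\quad\text{on }\mathbb R^N .$$

**Theorem 3.2 (Lower Bounds for Tanh, Sigmoid and SoftPlus Nets, for Any Weight Decay).** *Let $D\ge3$, and let the input dimension and all hidden widths equal $p$. Let $\sigma$ be tanh or the sigmoid with $p\ge2$, or SoftPlus with $p\ge3$. Fix $\lambda,s,B_x>0$. For every sufficiently large $R$ there is a data set of $n=N-1$ points, with $|x_i|\le B_x$ and $y_i=0$, for which the following hold with $c,C$ independent of $R$.*

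1. *Some $\theta$ has $|\theta|\ge cR$ and $|\nabla L(\theta)|\le CR^{\alpha_D}$.*
2. *For every $\alpha\in[0,1]$, we have $C_\alpha(\mu_s)\ge cR^{2(\alpha-\alpha_D)}$.*
3. *Some initial density with $\|\rho_0-\mu_s\|_{\mu_s^{-1}}\le e^{CR^2}$ has $\|\rho_t-\mu_s\|_{\mu_s^{-1}}>1$ for all $t\le cR^{2(1-\alpha_D)}$.*

Since $L\ge\frac\lambda2|\theta|^2$, part 1 shows that the exponent in Lemma 3.1 is optimal. Part 2 is matched by the next theorem.

**Theorem 3.3 (Matching Upper Bound, for Any Width and Data).** *For every admissible $\sigma$, every $D\ge2$, all layer sizes and all $\lambda,s>0$, we have $C_{\alpha_D}(\mu_s)\le C$.*

Let $T(\Delta)$ be the least time $t$ such that $\|\rho_t-\mu_s\|_{\mu_s^{-1}}\le1$ for all data obeying the bounds $B_x,B_y$ and all $\rho_0$ with $\|\rho_0-\mu_s\|_{\mu_s^{-1}}\le e^\Delta$.

**Corollary 3.4 (Worst-Case Convergence Time).** *Let $\Delta$ be large. In the setting of Theorem 3.3, $T(\Delta)\le C\log\Delta$ if $D=2$, and $T(\Delta)\le C\Delta^{1-\alpha_D}$ if $D\ge3$. In the setting of Theorem 3.2,*
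$$c\,\Delta^{1-(2/3)^{D-2}}\le T(\Delta)\le C\,\Delta^{1-(2/3)^{D-2}}.$$

*Firstly,* a Poincaré inequality alone, as used in [8], gives $T(\Delta)=O(\Delta)$. The corollary says exactly how far this can be improved: to $\Delta^{1/3}$ at depth 3, to $\Delta^{5/9}$ at depth 4, and by a power that tends to zero as the depth grows.

*Secondly,* no threshold on $\lambda$ removes the obstruction. By part 1, these losses also violate the dissipativity condition $\theta\cdot\nabla L\ge c|\theta|^2-C$ of [12] for every choice of data-independent constants.

*Finally,* the lower bound on time is in the norm through which [8] and [14] control the dynamics. It is not a lower bound for convergence of the expected loss, or in total variation.

### 3.1 Distant Local Minima of Nets with a Frozen Outer Layer

Suppose now that $a$ is frozen and not penalized, as in [8], so that $\theta=(W_1,\dots,W_H)$. The same exponent then governs the radius beyond which the gradient cannot vanish.

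**Theorem 3.5 (Sharp Radius of the Critical Set).** *Here the constants may depend on $a$, but not on $\lambda$.*

1. *For admissible $\sigma$ and $0<\lambda\le1$, every critical point of $L$ has $|\theta|\le C\lambda^{-\frac12(3/2)^{D-2}}$.*
2. *For the nets of Theorem 3.2 there is a fixed $a$ with the following property. For every small enough $\lambda$, some data set with $|x_i|\le B_x$ and $y_i=0$ gives $L$ a local minimum with $|\theta|\ge c\lambda^{-\frac12(3/2)^{D-2}}$. The loss there is at least $c\lambda^{1-(3/2)^{D-2}}$, whereas $\min L\le C$.*

## 4. Overview of the Tools Used

We use four known facts.

**(F1)** The constant $C_\alpha$ is nondecreasing in $\alpha$. The constant $C_0$ is the Poincaré constant, so the rate $\lambda_s$ of [8] equals $s/(2C_0)$. Up to a universal factor, $C_1$ is the log-Sobolev constant [11].

**(F2)** The ratio $u_t=\rho_t/\mu_s$ evolves by the self-adjoint Markov semigroup on $L^2(\mu_s)$ whose Dirichlet form is the closure of $\frac s2\mathcal E$ on test functions [2, Ch. 3]. Hence $\frac d{dt}\|u_t\|_2^2=-s\,\mathcal E(u_t)$ for $t>0$. The spectral theorem and Jensen's inequality also give
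$$\|u_t\|_2^2\ge\|u_0\|_2^2\exp\!\big(-st\,\mathcal E(u_0)/\|u_0\|_2^2\big).$$

**(F3)** Let $\nu$ be a probability measure on a cube of side at most 1, whose log-density oscillates by at most $K$. Then $\operatorname{Ent}_\nu(\varphi^2)\le Ce^K\int|\nabla\varphi|^2d\nu$. On a ball of radius $r$, the same hypothesis gives $\operatorname{Var}_\nu\varphi\le Cr^2e^K\int|\nabla\varphi|^2d\nu$. These are the inequalities for Lebesgue measure combined with the Holley–Stroock perturbation principle [2, Chs. 4–5].

**(F4)** For $1\le q\le2$ and $\bar\varphi=\varphi-\int\varphi\,d\mu_s$, we have $\|\varphi\|_q^2\ge(\int\varphi\,d\mu_s)^2+(q-1)\|\bar\varphi\|_q^2$ [13].

We also note that $c\le Z_s\le C$, because $L\le C$ on the unit ball and $L\ge\frac\lambda2|\theta|^2$ everywhere.

## 5. Proof of Theorem 3.2

Let $k=p-1$, and index the coordinates of $\mathbb R^p$ by $0,1,\dots,k$. Put
$$v=\Big(1,-\frac1{2k},\dots,-\frac1{2k}\Big).$$
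For $Y=(Y_1,\dots,Y_k)\in\mathbb R^k$, write $Y_0=\frac1{2k}\sum_{j\ge1}Y_j$ and $\hat Y=(Y_0,Y_1,\dots,Y_k)$. The map $Y\mapsto\hat Y$ is a linear isomorphism onto $v^\perp$.

Let $I=\sigma(\mathbb R)$, which is $(-1,1)$, $(0,1)$ or $(0,\infty)$. Let $\iota=\sigma^{-1}:I\to\mathbb R$. If $Y\in I^k$, then $Y_0\in I$.

**Step 1: The weights.** Put $\tau=R^{\alpha_D}$. For $1\le l\le H$, put
$$\tau_l=\tau^{(3/2)^{H-l}},\qquad \varepsilon_l=\tau^2/\tau_l^2 .$$
Then $\tau_1=R$, $\tau_H=\tau$ and $\varepsilon_l\le\varepsilon_H=1$. Since $\tau_{l-1}^2=\tau_l^3$, we have
$$\varepsilon_{l-1}\tau_l=\varepsilon_l\qquad(2\le l\le H). \tag{2}$$
Define the invertible matrices $\Lambda_l$ by
$$\Lambda_lh=(\tau_l\,v\cdot h,\ h_1,\dots,h_k).$$
They satisfy $\tau_l\le|\Lambda_l|\le C\tau_l$ and $|\Lambda_l^{-1}|\le C$. On the half-space $\{a\cdot v>0\}$ we use coordinates $(\xi,m)$, where $m>0$ and $\xi=(\Xi_1,\dots,\Xi_H,b)$, given by
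$$W_l=(\mathrm{Id}+\varepsilon_l\Xi_l)\Lambda_l,\qquad a=m(v+b),\qquad \Xi_l\in\mathbb R^{p\times p},\quad b\in v^\perp .$$
The vector $\xi$ has dimension $N-1$. In these coordinates $f(x;\theta)=m\,F(x;\xi)$, where $F$ does not depend on $m$.

**Step 2: The data.** Given a seed $\omega\in\mathbb R^k$, put $Y^0=\omega$ and $Y^l=\sigma(Y^{l-1})$. Working down from the top layer, define
$$t_H=\iota(Y_0^H),\qquad t_l=\iota\Big(Y_0^l+\frac{t_{l+1}}{\tau_{l+1}}\Big),\qquad x(\omega)=\Big(\omega_0+\frac{t_1}{\tau_1},\ \omega\Big).$$
For fixed $\omega$ these are well defined once $\tau$ is large. As $\tau\to\infty$, we have $t_l\to\iota(Y_0^l)$ and $x(\omega)\to\hat\omega$.

Feed $x(\omega)$ to the net with $\xi=0$. By induction on $l$, its preactivations are $z^l=(t_l,Y^{l-1})$. Hence $h^H=\hat Y^H\in v^\perp$, and the output is zero. The next lemma says that finitely many such inputs pin every coordinate of $\xi$.

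**Lemma 5.1.** *There are seeds $\omega^{(1)},\dots,\omega^{(N-1)}$ of norm less than $B_x/2$, and constants $c_0,C>0$ and $\delta\in(0,\frac12]$, all independent of $\tau$, $\lambda$ and $s$, with the following property. For all large $\tau$ and all $|\xi|\le\delta$,*
$$c_0^2|\xi|^2\le\frac1{N-1}\sum_iF\big(x(\omega^{(i)});\xi\big)^2\le C|\xi|^2 .$$

The proof is in Appendices A and B. We take $x_i=x(\omega^{(i)})$ and $y_i=0$. For large $\tau$ we have $|x_i|\le B_x$. Appendix A also shows that $|h^H|\le C$ on these inputs when $|\xi|\le\delta$.

**Step 3: The barrier.** For $|\xi|\le\delta$,
$$\big||W_l|^2-|\Lambda_l|^2\big|\le3\varepsilon_l|\xi||\Lambda_l|^2\le C\tau^2|\xi|,\qquad |a|^2=m^2(|v|^2+|b|^2).$$
Also $|\theta|\ge|W_1|\ge R/2$. By Lemma 5.1, with $C_*$ independent of $\lambda$,
$$\tfrac12c_0^2m^2|\xi|^2-C_*\lambda\tau^2|\xi|\ \le\ L(\xi,m)-L(0,m)\ \le\ Cm^2|\xi|^2+C_*\lambda\tau^2|\xi|. \tag{3}$$
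Choose a constant $K\ge1$ with $c_0^2K^2\delta\ge16C_*\lambda$, and put $M=K\tau$. Then
$$L(\xi,m)-L(0,m)\ge\tfrac1{16}c_0^2\delta^2M^2\qquad\text{if }\ \delta/2\le|\xi|\le\delta\ \text{ and }\ m\ge M. \tag{4}$$

**Step 4: Proof of part 1.** By (4), the minimum of $L(\cdot,M)$ over $|\xi|\le\delta$ is attained in the interior. The map $\xi\mapsto\theta(\xi,M)$ is an affine bijection onto the hyperplane $\{a\cdot v=M|v|^2\}$. So at the minimizer, $\nabla_{W_l}L=0$ for all $l\le H$. The remaining block satisfies
$$|\nabla_aL|\le\lambda|a|+\frac1n\sum_i|f(x_i)|\,|h^H(x_i)|\le CM\le CR^{\alpha_D}.$$
Since $|\theta|\ge R/2$ there, part 1 follows.

**Step 5: A test function.** Fix smooth functions $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1=1$ on $[0,\frac12]$ and $\chi_1=0$ on $[1,\infty)$. Let $\chi_2$ be supported in $[0,1]$ and equal to 1 on $[\frac13,\frac23]$. Put
$$\varphi=\varphi_1\varphi_2,\qquad\varphi_1=\chi_1(|\xi|/\delta),\qquad\varphi_2=\chi_2\big(M(m-M)\big).$$
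This function is smooth and compactly supported. We claim that, for large $R$,
$$\mathcal E(\varphi)\le C\tau^2\|\varphi\|_2^2,\qquad\mu_s(\operatorname{supp}\varphi)\le e^{-cR^2},\qquad\|\varphi\|_1\ge e^{-CR^2}. \tag{5}$$

Let $\Omega=\{|\xi|\le\delta,\ M\le m\le M+1/M\}$. In the coordinates $(\xi,m)$, the measure $\mu_s$ has density
$$\pi(\xi,m)=Z_s^{-1}J\,m^{p-1}e^{-2L(\xi,m)/s},\qquad J=|v|\prod_l\varepsilon_l^{p^2}\tau_l^{p}\ge\tau^{-C}.$$
On $\Omega$ we have $|\partial_mL|\le CM$. So for fixed $\xi$, the density varies by a bounded factor as $m$ ranges over $[M,M+1/M]$. Since $|\nabla\varphi_2|\le CM$, this gives
$$\int\varphi_1^2|\nabla\varphi_2|^2d\mu_s\le CM^2\int_\Omega\varphi_1^2\,d\mu_s\le C\tau^2\|\varphi\|_2^2 .$$

Next, $\Xi_l=(W_l\Lambda_l^{-1}-\mathrm{Id})/\varepsilon_l$ and $b=a/m-v$, so $|\nabla\varphi_1|\le\tau^C$ on $\Omega$. Where $\nabla\varphi_1\ne0$ in $\Omega$, (4) gives $\pi\le Ce^{-c\tau^2}\pi(0,M)$. On the part of $\Omega$ with $|\xi|\le\tau^{-2}$, (3) gives $\pi\ge c\,\pi(0,M)$. Hence $\|\varphi\|_2^2\ge\tau^{-C}\pi(0,M)$, and
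$$\int\varphi_2^2|\nabla\varphi_1|^2d\mu_s\le\tau^Ce^{-c\tau^2}\|\varphi\|_2^2 .$$
This proves the first claim in (5).

The second claim holds because $|\theta|\ge R/2$ on $\Omega$ and $\mu_s\le Ce^{-\lambda|\theta|^2/s}$. The third holds because $L\le CR^2$ on $\Omega$ and the set $\{\varphi=1\}$ has Lebesgue measure at least $\tau^{-C}$.

**Step 6: Proof of parts 2 and 3.** Take $q=2-R^{-2}$. By Hölder's inequality and (5),
$$\|\varphi\|_q^2\le\|\varphi\|_2^2\,\mu_s(\operatorname{supp}\varphi)^{(2-q)/q}\le e^{-c/2}\|\varphi\|_2^2 .$$
Therefore $1-e^{-c/2}\le C_\alpha(\mu_s)\,R^{-2\alpha}\,C\tau^2$, which is part 2.

For part 3, let $\rho_0=u_0\mu_s$ with $u_0=\varphi/\|\varphi\|_1$. The Cauchy–Schwarz inequality and $0\le\varphi\le1$ give
$$e^{cR^2}\le\frac1{\mu_s(\operatorname{supp}\varphi)}\le\|u_0\|_2^2\le\frac1{\|\varphi\|_1}\le e^{CR^2}.$$
By (F2) and (5), $\|u_t\|_2^2\ge\exp(cR^2-C\tau^2t)$. Since $\|\rho_t-\mu_s\|_{\mu_s^{-1}}^2=\|u_t\|_2^2-1$, part 3 follows. ∎

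## 6. Proofs of the Upper Bounds and Consequences

Let $r=(f(x_i)-y_i)_{i\le n}$, with the norm $\|r\|^2=\frac1n\sum_ir_i^2$ and the corresponding inner product. For $1\le l\le D$, put
$$\Gamma=\sqrt{1+\|r\|^2},\quad w_l=\sqrt{1+|W_l|^2},\quad P_l=\prod_{j>l}w_j,\quad G_l=\Gamma P_l,\quad S_l=\Gamma^2+w_l^2+G_l .$$
Thus $1\le P_l\le G_l\le S_l$. Let $\gamma_D=1$, and let $\gamma_l=(2/3)^{D-1-l}$ for $l<D$, so that $\gamma_1=\alpha_D$.

We have $G_{D-1}=\Gamma w_D\le S_D$. For $l\le D-2$ we have $G_l=G_{l+1}w_{l+1}\le S_{l+1}^{3/2}$. Also $1+L\le C\sum_lS_l$. Therefore
$$G_D\le S_D^{1/2},\qquad G_l^{\gamma_l}\le S_{l+1}^{\gamma_{l+1}}\ \ (l<D),\qquad(1+L)^{\alpha_D}\le C\sum_lS_l^{\gamma_l}. \tag{6}$$

Let $E_l=\langle W_l,\nabla_{W_l}\rangle$ be the derivative along dilations of layer $l$. Then $E_Df=f$. For $l\le H$, we have $E_lz^l=z^l$, so admissibility gives $E_lh^l-h^l=O(1)$. For $l<j\le H$ it gives
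$$E_lh^j-h^j=\sigma'(z^j)\odot W_j\big(E_lh^{j-1}-h^{j-1}\big)+O(1).$$
By induction $|E_lf-f|\le CP_l$, and so $\|E_lr-r\|\le CP_l$. Hence, with $C$ independent of $\lambda$,
$$E_lL=\langle r,E_lr\rangle+\lambda|W_l|^2\ \ge\ \|r\|^2+\lambda|W_l|^2-C\|r\|P_l . \tag{7}$$
In particular,
$$E_lL\ge cS_l-CG_l. \tag{8}$$

**Proof of Lemma 3.1.** We have $E_lL\le S_l^{1/2}|\nabla L|$, so (8) gives $S_l\le C(|\nabla L|^2+G_l)$. For $l=D$, the first bound in (6) turns this into $S_D\le C(1+|\nabla L|^2)$. The second bound in (6) and downward induction give $S_l^{\gamma_l}\le C(1+|\nabla L|^2)$ for every $l$. The third bound finishes the proof. ∎

**Proof of Theorem 3.3.** Write $\alpha=\alpha_D$.

*Step 1: An integrated form of Lemma 3.1.* Let $X$ be the vector field whose $l$-th block is $S_l^{\gamma_l-1}W_l$ and whose other blocks vanish. Then $|X|^2\le S_l^{\gamma_l}$. By (8), and since $G_l\le S_l$,
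$$X\cdot\nabla L\ge cS_l^{\gamma_l}-CG_l^{\gamma_l}.$$
We have $E_lP_l=0$ and $|E_l\Gamma|\le\|E_lr\|\le\Gamma+CP_l$. So $|E_lS_l|\le C(\Gamma^2+w_l^2+P_l^2)\le CS_lG_l$, and
$$|\operatorname{div}X|\le CS_l^{\gamma_l-1}+S_l^{\gamma_l-2}|E_lS_l|\le CG_l^{\gamma_l}.$$
For smooth compactly supported $\varphi$, integration by parts gives
$$\int\varphi^2\Big(\frac2sX\cdot\nabla L-\operatorname{div}X\Big)d\mu_s=2\int\varphi\,X\cdot\nabla\varphi\,d\mu_s .$$
Inserting the three bounds on $X$ and using Young's inequality, we obtain
$$\int\varphi^2S_l^{\gamma_l}d\mu_s\le C\mathcal E(\varphi)+C\int\varphi^2G_l^{\gamma_l}d\mu_s .$$
The same downward induction with (6) now yields
$$\int\varphi^2(1+L)^\alpha d\mu_s\le C'\big(\mathcal E(\varphi)+\|\varphi\|_2^2\big). \tag{9}$$
By cutting off and using Fatou's lemma, (9) extends to all test functions.

*Step 2: The Poincaré inequality.* There is a ball $B$, independent of the data, outside which $(1+L)^\alpha\ge2C'$. Then (9) gives
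$$\|\varphi\|_2^2\le\mathcal E(\varphi)+2\int_B\varphi^2d\mu_s .$$
Apply this to $\varphi$ minus its $\mu_s$-average over $B$. Since $0\le L\le C$ on $B$, (F3) gives $\|\bar\varphi\|_2^2\le C\mathcal E(\varphi)$.

*Step 3: A logarithmic moment.* We have $|\nabla L|\le C(1+|\theta|)^{2D}$. By subdividing the unit lattice cubes, we can therefore partition $\mathbb R^N$ into cubes $Q$ on which $L$ oscillates by at most 1, such that the cube containing $\theta$ has side between $c(1+|\theta|)^{-2D}$ and $1$. Consequently,
$$\log\frac1{\mu_s(Q)}\le C\big(1+L(\theta)\big)\qquad\text{for }\theta\in Q .$$

Let $\|\varphi\|_2=1$, and let $A_Q$ be the $\mu_s$-average of $\varphi^2$ over $Q$. Cubes with $A_Q=0$ can be ignored. Since $A_Q\le1/\mu_s(Q)$, on $Q$ we have
$$(\log_+\varphi^2)^\alpha\le C(1+L)^\alpha+1+\log_+(\varphi^2/A_Q).$$
By (F3) and the inequality $u\log_+u\le u\log u+1$,
$$\int_Q\varphi^2\log_+(\varphi^2/A_Q)\,d\mu_s\le\int_Q\big(C|\nabla\varphi|^2+\varphi^2\big)\,d\mu_s .$$
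Summing over $Q$ and using (9), we get $\int\varphi^2(\log_+\varphi^2)^\alpha d\mu_s\le C(1+\mathcal E(\varphi))$.

*Step 4: Conclusion.* Pointwise,
$$\varphi^2-|\varphi|^q\le\varphi^2\min\{1,(2-q)\log_+|\varphi|\}\le(2-q)^\alpha\varphi^2(\log_+\varphi^2)^\alpha .$$
When $\|\varphi\|_2=1$, convexity of $u\mapsto u^{2/q}$ gives $1-\|\varphi\|_q^2\le2\int(\varphi^2-|\varphi|^q)\,d\mu_s$. By Step 3 and homogeneity, every test function therefore satisfies
$$\|\varphi\|_2^2-\|\varphi\|_q^2\le C(2-q)^\alpha\big(\mathcal E(\varphi)+\|\varphi\|_2^2\big). \tag{10}$$
By (F4),
$$\|\varphi\|_2^2-\|\varphi\|_q^2\le\|\bar\varphi\|_2^2-\|\bar\varphi\|_q^2+(2-q)\|\bar\varphi\|_2^2 .$$
Applying (10) to $\bar\varphi$ and then Step 2 completes the proof. ∎

**Proof of Corollary 3.4.** Let $g(t)=\log\|u_t\|_2^2$, so that $g(0)\le2\Delta+1$. While $g\ge1$, take $q=2-1/g$. Interpolating between $\|u_t\|_1=1$ and $\|u_t\|_2$ gives
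$$\|u_t\|_q^2\le\|u_t\|_2^2\,e^{-g(2-q)/q}\le e^{-1/2}\|u_t\|_2^2 .$$
Theorem 3.3 extends to $u_t$ by closure, so $\mathcal E(u_t)\ge c\,g^{\alpha_D}\|u_t\|_2^2$. By (F2), $g'\le-c\,g^{\alpha_D}$.

Thus $g\le1$ after time $C\log\Delta$ if $\alpha_D=1$, and after time $C\Delta^{1-\alpha_D}$ otherwise. The Poincaré inequality then brings $\|u_t-1\|_2$ below 1 in bounded time. The lower bound is part 3 of Theorem 3.2, with $R$ chosen so that $CR^2=\Delta$. ∎

**Proof of Theorem 3.5.** For part 1, note that (7) still holds for $l\le H$, and that $w_D$ is now a constant. At a critical point it gives
$$\|r\|^2+\lambda|W_l|^2\le C\|r\|P_l .$$
Taking $l=H$ shows that $\|r\|\le C$. Hence $w_l^2\le CP_l/\lambda$ for all $l\le H$, and so $P_{l-1}/\lambda=w_lP_l/\lambda\le C(P_l/\lambda)^{3/2}$. Starting from $P_H/\lambda\le C/\lambda$, we get $w_l^2\le C\lambda^{-(3/2)^{H-l}}$.

For part 2, take $a=v$ and use the construction of Section 5 with $m=1$, $b=0$ and $\tau^2=c_0^2\delta/(16C_*\lambda)$. For small $\lambda$, this $\tau$ is large enough for Lemma 5.1. The left side of (3) is then positive on $|\xi|=\delta$. So $L$ has a local minimum with $|\xi|<\delta$, where
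$$|\theta|\ge\tau_1/2\ge c\lambda^{-\frac12(3/2)^{D-2}}.$$
The claims on the loss follow from $L\ge\frac\lambda2|\theta|^2$ and from $L\le C$ at $\theta=0$. ∎

## 7. Conclusion

The data-independent gradient bound of [8] remains true when both layers of a depth 2 net are trained, for every $\lambda>0$. Each further layer multiplies its exponent by exactly $2/3$, and the same exponent fixes the best uniform functional inequality and the worst-case $L^2$ convergence time.

Three questions remain open. Our examples use about as many samples as parameters, and we do not know whether a better exponent holds when the width far exceeds the sample size. Their inputs lie within $O(1/R)$ of a hyperplane, which leaves open the behaviour for well-conditioned inputs. Finally, the exact exponent for the logistic loss of [7] is not determined here.

## Appendix A. Linearizing the Net Uniformly in the Scale

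We use the notation of Section 5. Let $\psi=\sigma'\circ\iota$. For tanh, the sigmoid and SoftPlus respectively,
$$\psi(y)=1-y^2,\qquad\psi(y)=y(1-y),\qquad\psi(y)=1-e^{-y}.$$
In each case $\psi$ is analytic on $\mathbb R$ and positive on $I$.

Fix a seed $\omega$ and feed $x(\omega)$ to the net with $|\xi|\le1$. Let $z_*^l,h_*^l$ be the values of $z^l,h^l$ at $\xi=0$. As $\tau\to\infty$, we have $z_*^l=(t_l,Y^{l-1})\to\iota(\hat Y^l)$. Write
$$z^l=z_*^l+\varepsilon_l\zeta^l,\qquad h^l=h_*^l+\varepsilon_l\eta^l\qquad(1\le l\le H),$$
and put $\eta^0=0$. By (2), and since $\sigma''$ is bounded and $\varepsilon_l\le1$,
$$\zeta^l=\Xi_lz_*^l+(\mathrm{Id}+\varepsilon_l\Xi_l)\frac{\Lambda_l}{\tau_l}\eta^{l-1},\qquad\eta^l=\sigma'(z_*^l)\odot\zeta^l+O(|\zeta^l|^2).$$
Moreover, $\tau_l^{-1}\Lambda_l\eta=(v\cdot\eta,0,\dots,0)+O(|\eta|/\tau)$. By induction, $\zeta^l$ and $\eta^l$ are $O(|\xi|)$ uniformly in large $\tau$. In particular $h^H$ is bounded.

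For $Y\in I^k$ and $\Xi\in\mathbb R^{p\times p}$, define
$$\Psi_\Xi(Y)=\sum_{i,j=0}^kv_i\,\psi(Y_i)\,\Xi_{ij}\,\iota(Y_j).$$
Since $v_0=1$, the recursion gives
$$v\cdot\eta^l=\Psi_{\Xi_l}(Y^l)+\psi(Y_0^l)\,v\cdot\eta^{l-1}+o(1)|\xi|+O(|\xi|^2),$$
where $o(1)\to0$ as $\tau\to\infty$, uniformly in $\xi$. Finally, $F=(v+b)\cdot(\hat Y^H+\eta^H)$ and $v\cdot\hat Y^H=0$. Therefore
$$F(x(\omega);\xi)=\Phi_\xi(\omega)+o(1)|\xi|+O(|\xi|^2), \tag{11}$$
where
$$\Phi_\xi(\omega)=\sum_{l=1}^H\Big(\prod_{j=l+1}^H\psi(Y_0^j)\Big)\Psi_{\Xi_l}(Y^l)+b\cdot\hat Y^H. \tag{12}$$
The function $\Phi_\xi$ is linear in $\xi$, real analytic in $\omega\in\mathbb R^k$, and independent of $\tau$.

## Appendix B. Rigidity of the Zero Set and Proof of Lemma 5.1

**Lemma B.1.** *If $\Psi_\Xi$ agrees on a nonempty open subset of $I^k$ with a function $A$ that is real analytic on $\mathbb R^k$, then $\Xi=0$.*

*Proof.* By analyticity, $\Psi_\Xi=A$ on all of $I^k$. Write
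$$\Psi_\Xi(Y)=\sum_{j=0}^kQ_j(Y)\,\iota(Y_j),\qquad Q_j(Y)=\sum_{i=0}^kv_i\,\Xi_{ij}\,\psi(Y_i).$$
Each $Q_j$ is analytic on $\mathbb R^k$.

Let $y_*=1$ for tanh and the sigmoid, and $y_*=0$ for SoftPlus. Near this endpoint of $I$, the function $\iota(y)$ is a nonzero multiple of $\log|y-y_*|$ plus a function analytic at $y_*$. We use the following observation. If $Q$ is analytic at $y_*$, and $Q(y)\log|y-y_*|$ agrees on one side of $y_*$ with a function analytic at $y_*$, then $Q\equiv0$. Otherwise the logarithm would agree there with a meromorphic function, which its growth rules out.

Fix $j\ge1$. Hold the other coordinates of $Y$ fixed in $I$, and let $Y_j\to y_*$. Then $Y_0$ tends to a point inside $I$; for SoftPlus this uses $k\ge2$. So along this line, every term except $Q_j(Y)\iota(Y_j)$ is analytic at $Y_j=y_*$. The observation shows that $Q_j$ vanishes on the line. The other coordinates were arbitrary in $I$, so $Q_j\equiv0$.

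What remains is $Q_0(Y)\iota(Y_0)=A(Y)$. By analyticity, this holds on the whole convex open set $\{Y\in\mathbb R^k:Y_0\in I\}$. Letting $Y_0\to y_*$ along lines parallel to $(1,\dots,1)$ gives $Q_0\equiv0$.

Finally, the functions $\psi(Y_0),\psi(Y_1),\dots,\psi(Y_k)$ are linearly independent on $\mathbb R^k$. For $k\ge2$, the operator $\partial_1\partial_2$ annihilates all of them except the first, and the others are nonconstant functions of different variables. For $k=1$ the activation is tanh or the sigmoid, and $\psi(1)=0\ne\psi(1/2)$. Since every $v_i\neq0$, we conclude that $\Xi=0$. ∎

**Lemma B.2.** *If $\Phi_\xi$ vanishes on a nonempty open subset of $\mathbb R^k$, then $\xi=0$.*

*Proof.* Suppose that some $\Xi_l\ne0$, and take the least such $l$. The map $\omega\mapsto Y^l$ is a diffeomorphism onto an open subset of $I^k$, so we may use $Y=Y^l$ as the variable.

For $j>l$, the vector $Y^j$ is obtained by applying $\sigma$ to $Y$ a total of $j-l$ times. It is analytic in $Y$ on all of $\mathbb R^k$ and takes values in $I^k$. So the terms of (12) with index greater than $l$ are analytic on $\mathbb R^k$, and so is $b\cdot\hat Y^H$. The coefficient of $\Psi_{\Xi_l}$ is analytic and positive on $\mathbb R^k$. The terms with index less than $l$ vanish.

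Solving $\Phi_\xi=0$ for $\Psi_{\Xi_l}(Y)$ now contradicts Lemma B.1. Hence every $\Xi_l=0$. Then $b\in v^\perp$ is orthogonal to the vectors $\hat Y^H$, which fill an open subset of $v^\perp$. So $b=0$. ∎

**Proof of Lemma 5.1.** By Lemma B.2, the linear functionals $\xi\mapsto\Phi_\xi(\omega)$ with $|\omega|<B_x/2$ have trivial common kernel. So $N-1$ of them form a basis of the dual space. For the corresponding seeds, there is $c_0>0$ such that
$$\frac1{N-1}\sum_i\Phi_\xi(\omega^{(i)})^2\ge4c_0^2|\xi|^2\qquad\text{for all }\xi .$$
Choose $\delta$ small and $\tau$ large, so that the error in (11) is at most $c_0|\xi|$ for each of these seeds whenever $|\xi|\le\delta$. Both bounds of the lemma follow from the triangle inequality. ∎
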